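\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{The Sharp Decay Exponent of the Sizewise Least Core\\
for Approval Profiles with Countably Many Candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The sizewise least-core margin $-\Gamma_k(P)$ of an approval profile $P$
measures how far the best size-$k$ committee keeps every deviation below its
Hare quota.  Its worst value is known to be $1/[k(k+1)]$, but the extremal
profile changes with $k$.  We ask how small the margin of one fixed profile
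can remain as $k$ grows.  So that $k$ can grow, a profile is an arbitrary
distribution of ballots over countably infinitely many candidates.  Every
such profile satisfies
\[
 \limsup_{k\to\infty}\;k^{3/2}\bigl(-\Gamma_k(P)\bigr)\ge\frac1{\sqrt2},
\]
and we construct one, with infinitely many distinct ballots, whose margin is
at most $k^{-3/2+o(1)}$ at all large sizes.  The sharp exponent is therefore
$3/2$.  On candidate-disjoint chains it is $1$, with sharp constant $1/2$.
Both guarantees have versions for finite profiles; sharpness is proved only
in the infinite model.  The general guarantee comes from a covering
inequality for arbitrary profiles, which bounds the margin in terms of any
candidate set that meets most ballots.
\end{abstract}

\section{Introduction}
A committee is in the core when no group can pay, with its proportional
share of the seats, for a set of candidates that all its members prefer.  The
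sizewise least-core margin $-\Gamma_k(P)$ records by how much every group
falls short against the best committee of size $k$.  Becker, Greger, and
Peters proved that the core is nonempty even at the Droop
quota~\cite{bgp2026}.  Hence the margin is at least $1/[k(k+1)]$, and $k+1$
equal singletons attain this value~\cite{berker2026}.  Fang determined the
exact margin on candidate-disjoint chains and gave extremal profiles for each
bound on the number of components~\cite{fang2026}.

Those extremal profiles have weights tuned to $k$, and their fragility need
not survive a change of size.  Take $n$ equal parties with long candidate
lists.  With $n-1$ seats, the margin is a $1/n$ fraction of a quota.  With
$n$ seats, it is a whole quota.  This suggests fixing the electorate and
varying the number of seats.  Can one electorate be nearly unstable at
\emph{every} large size, and how nearly?

We answer this in three steps.  First, we show that every chain profile has
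a margin of at least half a quota at recurring sizes
(Theorem~\ref{thm:chain}).  Second, we prove a covering inequality for all
profiles (Theorem~\ref{thm:cover}).  It says that a small margin at one size
forces a small set of candidates to meet almost every ballot, and that such a
set raises the margin at much larger sizes.  Iterating gives recurring
margins of order at least $k^{-3/2}$ (Theorem~\ref{thm:lower}).  Third, we
construct a single profile with margin at most $k^{-3/2+o(1)}$ at all large
sizes (Theorem~\ref{thm:upper}).  Thus neither the chain exponent $1$ nor the
fixed-size exponent $2$ is the general answer.

The scope of these results differs.  A limit in $k$ requires infinitely many
candidates, and an exponent above $1$ requires infinitely many distinct
ballots (Corollary~\ref{cor:hit}).  Our extremal profiles have both.  The
covering inequality also holds for finite profiles, and so do the two
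guarantees, on finite ranges of sizes.  We do not prove that finite profiles
can approach the exponent $3/2$ on long ranges.

\section{Model and stable sets}
Let $C$ be a finite or countably infinite set of candidates.  A
\emph{profile} $P$ is the law of a random ballot $A\subseteq C$.  For finite
$X\subseteq C$, put $u(X)=|A\cap X|$.  The supporters of a deviation $T$ from
$W$ form the event $R_W(T)=\{u(T)>u(W)\}$.  For an integer $1\le k\le|C|$,
define
\[
 \Gamma_k(P)=\inf_{|W|=k}\;\sup_{1\le|T|\le k}
 \left(\Pr R_W(T)-\frac{|T|}k\right),
 \qquad \eta_k=-k\,\Gamma_k(P).
\]
For finite $C$, $\Gamma_k(P)$ is the value studied
in~\cite{berker2026,fang2026}.  The number $\eta_k$ is the margin measured in
quotas.  A singleton inside $W$ has no supporters, so $\eta_k\le1$.

For $\eta\le1$, call a finite set $W$, of any size,
\emph{$(k,\eta)$-stable} if
\begin{equation}\label{eq:stable}
 k\Pr R_W(T)\le|T|-\eta
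 \qquad\text{for every finite nonempty }T\subseteq C.
\end{equation}
The inequality is automatic when $|T|>k$, and supersets of stable sets are
stable.  Thus $\eta_k$ is the supremum of those $\eta\le1$ for which some
$(k,\eta)$-stable set has at most $k$ members.

The uncovered mass of a finite set $Q$, and its infimum at a given size, are
\[
 \zeta(Q)=\Pr(A\cap Q=\varnothing),\qquad
 \zeta_n=\inf_{|Q|\le n}\zeta(Q).
\]

\section{The exact constant for chains}
In a \emph{chain profile}, $C$ is partitioned into finite or infinite lists,
and every ballot is an initial segment of one list.  For finite $C$ this is
the candidate-disjoint chain domain of~\cite{fang2026}.

\begin{theorem}[Half-quota recurrence]\label{thm:chain}
Let $K\ge1$ be an integer.  Every chain profile with $|C|\ge K^2+K$ has
$\eta_k\ge1/2$ for some $K\le k\le K^2+K$.  Over chain profiles with
infinitely many candidates,
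\[
 \boxed{\min_P\;\limsup_{k\to\infty}\;k\bigl(-\Gamma_k(P)\bigr)=\frac12.}
\]
\end{theorem}
\begin{proof}
Let $\mu_j$ be the mass of nonempty ballots in list $j$, and put
$S(b)=\sum_j\lfloor b\mu_j+1/2\rfloor$ for real $b\ge0$.  Select the first
$\lfloor k\mu_j+1/2\rfloor$ candidates of each list, or the whole list if it
is shorter.  A deviation with a supporter in list $j$ must contain more than
$k\mu_j+1/2$ candidates of that list.  The selected set is therefore
$(k,1/2)$-stable, and $\eta_k<1/2$ implies $S(k)\ge k+1$.

Suppose this happens for all $K\le k\le K^2+K$, and let $B=K^2+K+1$.  Since
$S$ is nonnegative and nondecreasing,
\[
 \int_0^B\bigl(S(b)-b\bigr)\,db\ge-\frac{K^2}2+\frac{K^2+1}2>0.
\]
But $\int_0^v(\lfloor t+1/2\rfloor-t)\,dt\le0$ for every $v\ge0$, and
$\sum_j\mu_j\le1$.  So the same integral is nonpositive, a contradiction.

For sharpness, take parties $0,1,2,\ldots$, each approving its own infinite
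list.  Put $a_j=c\exp(-j^{1/3})$, with $c>0$ chosen so that
$\sum_{j\ge1}a_j<1$.  Draw $\mu_j$ independently and uniformly from $[0,a_j]$
for $j\ge1$, and give party $0$ the remaining mass.  Fix a rational
$\eta\in(1/2,1]$.  A $(k,\eta)$-stable set gives party $j$ at least
$k\mu_j+\xi_j$ seats, where
\[
 \xi_j=\lceil k\mu_j+\eta-1\rceil-k\mu_j\in[-1,1].
\]
This is a $1$-periodic function of $k\mu_j$ with mean $\eta-1/2$, so
$\E\xi_j=\eta-1/2+O(1/(ka_j))$ for $j\ge1$.

Let $J=\Theta(\log^3k)$ be the last index with $ka_J\ge1$.  Both
$\sum_{j=1}^J1/(ka_j)$ and $\sum_{j>J}ka_j$ are $O(J^{2/3})$.  A stable set
thus has at least $k-O(J^{2/3})+\sum_{j=1}^J\xi_j$ members.  By Hoeffding's
inequality this exceeds $k$, except with probability $e^{-\Omega(J)}$.  These
probabilities are summable in $k$.  By the Borel--Cantelli lemma, almost
surely $\limsup_k\eta_k\le\eta$ for every rational $\eta\in(1/2,1]$.
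\end{proof}

\section{A covering inequality for all profiles}
\begin{theorem}[Covering inequality]\label{thm:cover}
For every profile, every integer $1\le k\le|C|$, and every finite
$Q\subseteq C$,
\begin{equation}\label{eq:cover}
 \boxed{(1-\eta_k)\bigl(1+k\zeta_{k+1}\bigr)
 \le\eta_k\bigl(2|Q|+k\zeta(Q)\bigr).}
\end{equation}
\end{theorem}

The proof modifies the harmonic entropy of~\cite{bgp2026}.  Water levels,
payments with reserves, and the addition--deletion scheme come from that
paper.  The new ingredient is a discount that each voter receives on one
member of $Q$.  It creates a margin against every deviation, while its total
cost is controlled by $|Q|$ and $\zeta(Q)$.

Fix $k$, a number $0<\eta<1$, and an order on $Q$.  The \emph{anchor}
$\kappa$ of a ballot $A$ is the first member of $A\cap Q$, if there is one.
Let $W$ be finite.  If the anchor exists and lies in $W$, put
$w_\kappa=1-\eta$ and $s=1$.  Otherwise put $s=1-\eta$.  All remaining
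weights $w_c$ equal $1$.  Given \emph{caps} $x_c\ge0$ for $c\in A\cap W$, let
\[
 \Lambda(f)=sf+\sum_{c\in A\cap W}w_c\min\{x_c,f\}.
\]
For $\ell=0,1,\ldots$, let $f_\ell$ be the unique positive solution of
$\Lambda(f)+\ell f=k$.  The voter's \emph{reserve} and \emph{score} are
\[
 r=f_0,\qquad F=\sum_{\ell\ge0}\left(\frac k{\ell+1}-f_\ell\right).
\]
We have $k/(\ell+1+|W|)\le f_\ell\le k/(\ell+1-\eta)$.  So the series
converges uniformly in the caps, and $F\le k\sum_{i=1}^{|W|}1/i$.  Moreover,
\[
 f_\ell=\max_{S\subseteq A\cap W}
 \frac{k-\sum_{c\in(A\cap W)\setminus S}w_cx_c}{s+\ell+\sum_{c\in S}w_c}.
\]
Hence $F$ is continuous, concave, and nondecreasing in the caps.

A \emph{cap system} for $W$ consists of bounded random variables $x_c\ge0$,
$c\in W$, with $x_c=0$ when $c\notin A$ and with $\E x_c\le1$.  Let $\Phi(W)$
be the supremum of $\E F$ over cap systems.  By concavity we may let the caps
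depend only on the \emph{type} $A\cap(W\cup Q)$.  There are finitely many
types, and we discard those of probability zero.  By compactness the supremum
is attained.

Replacing $x_c$ by $\min\{x_c,r\}$ changes no $f_\ell$.  We therefore always
choose an optimal system that depends only on the type and has $x_c\le r$.
Raising a cap that is below $r$ strictly lowers $f_0$, so optimality gives
\begin{equation}\label{eq:slack}
 \E x_c<1\quad\Longrightarrow\quad x_c=r\text{ whenever }c\in A.
\end{equation}

\begin{lemma}[Addition]\label{lem:add}
Let $c\notin W$.  For any caps, adding $c$ with cap $r$ raises the score of a
voter who approves $c$ by exactly $r$.  If $\Phi(W\cup\{c\})<\Phi(W)+1$, then
the optimal system for $W$ satisfies $\E[r\one_{c\in A}]\le1$.
\end{lemma}
\begin{proof}
Adding an approved $c$ increases $\Lambda(f)$ by $\min\{x_c,f\}$ if $c$ is
not the anchor, and by $\eta f+(1-\eta)\min\{x_c,f\}$ if it is.  For $x_c=r$,
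both expressions equal $f$ on $[0,r]$.  The new $f_\ell$ is then the old
$f_{\ell+1}$, and the gain telescopes to $r$.

For $x_c=0$ the gain is nonnegative.  By concavity, the cap $tr$ gains at
least $tr$ for $0\le t\le1$.  Voters who do not approve $c$ are unaffected.
If $\E[r\one_{c\in A}]>1$, taking $t$ to be its reciprocal gives a cap system
with expected gain at least $1$.
\end{proof}

\begin{lemma}[Margin certificate]\label{lem:cert}
If the optimal system for $W$ has $\E[r\one_{c\in A}]\le1$ for all
$c\notin W$, then $W$ is $(k,\eta)$-stable.
\end{lemma}
\begin{proof}
Define prices $\pi_c=x_c$ on $A\cap W$, $\pi_c=r$ on $A\setminus W$, and
$\pi_c=0$ outside $A$.  Then $\pi_c\le r$ and $\E\pi_c\le1$.  A supporter of
$T$ approves more members of $T\setminus W$ than of $W\setminus T$, so
\[
 \sum_{c\in T}\pi_c\ge
 \Bigl(r+\sum_{c\in A\cap W}x_c\Bigr)
 +\sum_{c\in(A\cap W)\setminus T}(r-x_c).
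\]
Since $\Lambda(r)=k$, the term in parentheses is $k+\eta x_\kappa$ when the
anchor lies in $W$, and $k+\eta r$ otherwise.  The price of $T$ is therefore
at least $k+\eta\pi_\kappa$ if the anchor lies in $W\cap T$.  In every other
case it is at least $k+\eta r$.

Let $d$ be the first member of $Q\cap W\cap T$, or any member of $T$ if that
set is empty.  A voter who approves $d$ and has her anchor in $W\cap T$ has
anchor $d$.  Hence every supporter satisfies
$\sum_{c\in T}\pi_c-\eta\pi_d\ge k$.  The left side is nonnegative for all
voters and has expectation at most $(|T|-1)+(1-\eta)$.  This
proves~\eqref{eq:stable}.
\end{proof}

\begin{lemma}[Deletion]\label{lem:delete}
Suppose that $W$ satisfies the hypothesis of Lemma~\ref{lem:cert}, that
$0<\theta<1$, and that $\Phi(W\setminus\{c\})\le\Phi(W)-\theta$ for all
$c\in W$.  Then
\[
 \theta|W|+k\zeta(W)\le k+\frac\eta{1-\eta}\bigl(2|Q|+k\zeta(Q)\bigr).
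\]
\end{lemma}
\begin{proof}
Let $x$ and $r$ be the optimal caps and reserves.  We raise the caps
continuously, writing $x'$ for their current values.  For a type with
$A\cap W\ne\varnothing$, put
\[
 \tau=\max_{c\in A\cap W}x'_c,\qquad
 G=\sum_{c\in A\cap W}w_cx'_c+(s-1)\tau.
\]
Initially $G\le k-sr<k$.  Call $c\in W$ \emph{open} while $\E x'_c<\theta$.
By~\eqref{eq:slack}, the caps on approved open candidates initially equal
$\tau$.  Each type with $G<k$ raises all its caps on approved open candidates
at unit speed, so these caps remain equal to $\tau$.

While a type moves, its value $G$ grows at rate at least $1-\eta$.  No
candidate reopens and no type restarts.  The process therefore ends after
finitely many phases, with $G\le k$ for every type.  The final $x'\ge x$ is a
cap system, so its expected score is still $\Phi(W)$.

Suppose some $c$ is open at the end.  Every approver of $c$ then has
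$x'_c=\tau$ and $G=k$, which means $\Lambda(\tau)=k+\tau$.  Deleting $c$
lowers $\Lambda(\tau)$ by $\tau$, so her reserve after deletion is $\tau$.
By Lemma~\ref{lem:add}, the deletion costs her exactly $\tau=x'_c$.  The
expected loss is $\E x'_c<\theta$, contrary to the hypothesis.  Thus no
candidate is open, and
\begin{equation}\label{eq:paid}
 \theta|W|\le\E\sum_{c\in W}x'_c.
\end{equation}

The sum vanishes when $A\cap W=\varnothing$.  When the anchor lies in $W$, it
is $G+\eta x'_\kappa\le k+\eta x'_\kappa$.  In the remaining case it is
$G+\eta\tau\le k+\eta\tau$.  There we have $(1-\eta)\tau\le G\le k$.
Separating a largest cap from the others also gives
\[
 k\ge G\ge(1-\eta)\tau+\sum_{c\in A\cap W}x_c-r
 =(1-\eta)\tau+k-(2-\eta)r.
\]
So $(1-\eta)\tau\le\min\{k,2r\}$ in that case.

Now group the excesses over $k$ by anchor.  An anchor $q\in W$ contributes at
most $\eta\E x'_q\le\eta$.  An anchor $q\notin W$ contributes at most
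$2\eta\E[r\one_{q\in A}]/(1-\eta)\le2\eta/(1-\eta)$.  Voters without an
anchor contribute at most $\eta k\zeta(Q)/(1-\eta)$.  Substituting
in~\eqref{eq:paid} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
The claim is trivial if $\eta_k=1$.  Otherwise fix
$\max\{0,\eta_k\}<\eta<1$ and $0<\eps<1/2$.  Since $\Phi(W)$ grows at most
logarithmically in $|W|$, the quantity $\Phi(W)-(1-\eps)|W|$ is bounded
above.  Choose a finite $W$ at which it is less than $\eps$ below its
supremum.  Any addition raises $\Phi$ by less than $1$, and any deletion
lowers it by more than $\theta=1-2\eps$.  By Lemmas~\ref{lem:add}
and~\ref{lem:cert}, $W$ is $(k,\eta)$-stable.  As $\eta>\eta_k$, we have
$|W|\ge k+1$.

Any set $V$ with $|V|>k+1$ has a member whose removal raises $\zeta(V)$ by at
most $1/|V|<1/k$.  Removing such members repeatedly shows that
$|W|+k\zeta(W)\ge k+1+k\zeta_{k+1}$.  Lemma~\ref{lem:delete} now gives
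\[
 (1-2\eps)\bigl(k+1+k\zeta_{k+1}\bigr)
 \le k+\frac\eta{1-\eta}\bigl(2|Q|+k\zeta(Q)\bigr).
\]
Letting $\eps\to0$ proves~\eqref{eq:cover} with $\eta$ in place of $\eta_k$.
That inequality fails for $\eta$ near zero, so $\eta_k>0$.  Finally let
$\eta\downarrow\eta_k$.
\end{proof}

\begin{corollary}[Hitting sets]\label{cor:hit}
Every profile has $\eta_k\ge1/(k+1)$.  If a finite nonempty set $Q$ meets
almost every nonempty ballot, then $\eta_k\ge1/(2|Q|+1)$ for all $k\le|C|$.
\end{corollary}
\begin{proof}
For the first claim, take $Q=\varnothing$ in~\eqref{eq:cover}.  For the
second, $\zeta(Q)\le\zeta_{k+1}$, so
$2|Q|+k\zeta(Q)\le2|Q|(1+k\zeta_{k+1})$.
\end{proof}

The first claim is the known fixed-size bound.  The second shows that a
profile with finitely many distinct ballots has margin $\Theta(1/k)$.

\section{Recurring margins in all profiles}
The uncovered mass appears on both sides of~\eqref{eq:cover}.  The cover
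obtained at one size can therefore serve as $Q$ at a larger size.

\begin{theorem}[Three-halves recurrence]\label{thm:lower}
For every $0<c<1/\sqrt2$ and every $K$ there is $K'$ such that each profile
with at least $K'$ candidates, finite or infinite, has
$-\Gamma_k(P)\ge ck^{-3/2}$ for some $K\le k\le K'$.  In particular, if $C$
is infinite, then
\[
 \boxed{\limsup_{k\to\infty}\;k^{3/2}\bigl(-\Gamma_k(P)\bigr)
 \ge\frac1{\sqrt2}.}
\]
\end{theorem}
\begin{proof}
Put $\sigma_k=1+k\zeta_{k+1}$, so that $1\le\sigma_k\le k+1$.  Let $k=2j^2$.
Apply~\eqref{eq:cover} to sets $Q$ of size at most $j+1$ whose uncovered
masses tend to $\zeta_{j+1}$.  This gives
\begin{equation}\label{eq:recursion}
 (1-\eta_k)\sigma_k\le\eta_k\bigl(2j+2+2j^2\zeta_{j+1}\bigr)
 =\eta_k(2j\sigma_j+2)\le\eta_k\bigl(\sqrt{2k}+2\bigr)\sigma_j.
\end{equation}
Fix $c\sqrt2<\beta<1$.  Choose a positive integer $k_0\ge K$ such that
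\[
 ck^{-1/2}\bigl(\sqrt{2k}+2\bigr)\le\beta\bigl(1-ck^{-1/2}\bigr)
 \qquad\text{for all }k\ge k_0.
\]
Choose $n$ with $\beta^n(k_0+1)<1$, put $k_{i+1}=2k_i^2$, and let $K'=k_n$.
If $\eta_{k_i}<ck_i^{-1/2}$ for all $1\le i\le n$,
then~\eqref{eq:recursion} gives $\sigma_{k_i}\le\beta\sigma_{k_{i-1}}$ for
each $i$.  Hence $\sigma_{k_n}<1$, which is impossible.
\end{proof}

\section{Responsive pools}\label{sec:pools}
The proof of Theorem~\ref{thm:chain} exploits rounding: at many sizes,
parties cannot use all their quotas, and the spare seats buy a margin.  An
extremal profile must leave almost no spare seats at any size.  We achieve
this with populations that have a tailored deviation against every committee.

Candidates are created in stages $0,1,2,\ldots$.  At each positive stage, for
every finite set $W$ of candidates from earlier stages, we create countably
many finite \emph{batches} of new candidates \emph{responding to} $W$.  The
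resulting candidate set is countable.  A \emph{pool} is a population whose
random voter carries one independent uniform variable for each batch.  Her
approvals in a batch depend only on that variable and on $u(W)$.
Probabilities in the next two lemmas are taken within a pool.

\begin{lemma}[Dense response]\label{lem:dense}
Suppose $\E[u(W)+1]\le m$.  Let a batch $T$ have rates
$0\le a_c\le1/250$, and suppose that $h=\sum_{c\in T}a_c/m$ lies in
$[1/240,239/240]$.  Its approvals can be defined so that
$\Pr(c\in A)\le a_c$ for all $c\in T$ and $\Pr R_W(T)\ge h$.
\end{lemma}
\begin{proof}
Write $v=u(W)+1$.  Let $R$ be an event of probability $h$ on which $v$ takes
its smallest values, with ties broken at random.  Then $\E[v\one_R]\le hm$,
and $v\le m/(1-h)$ on $R$.  On $R$, the numbers $q_c=va_c/(hm)$ sum to the
integer $v$ and satisfy $q_c\le a_c/[h(1-h)]\le1$.

Lay intervals of lengths $q_c$ end to end.  Let a voter in $R$ approve the
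candidates whose intervals meet a uniformly shifted copy of $\mathbb Z$.  She
approves exactly $v$ candidates, and approves $c$ with probability $q_c$.
Voters outside $R$ approve nothing in $T$.  Then
$\Pr(c\in A)=\E[q_c\one_R]\le a_c$.
\end{proof}

Lemma~\ref{lem:dense} pays for one extra unit of utility per supporter.  This
wastes many quotas when approval rates are small.  The second kind of pool
avoids the waste by preventing every committee from equalizing utilities.

In a \emph{sparse pool}, a batch responding to $W$ contains $t$ candidates of
a common rate $0<\rho<1$.  Any other candidates have rate zero and are never
approved in this pool.  The voter puts $v=u(W)+1$ and draws an independent
$B\sim\operatorname{Bin}(t,\rho)$.  If $B<v\le t$, she sets $N=v$ with
probability $B/v$ and $N=0$ otherwise.  In all other cases she sets $N=B$.
She then approves a uniformly random $N$-subset of the $t$ candidates.

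\begin{lemma}[Sparse response]\label{lem:sparse}
There is an absolute constant $C_0$ such that the following holds with
$\eps(\lambda)=C_0e^{-\lambda/25}$.  Suppose that the rates in $W$ are at
most $\bar\rho\in(0,1)$ and sum to at most $\lambda>0$.  If $T$ responds to
$W$ with $t$ candidates of rate $\rho$, where
$4\lambda\le t\le\lambda/(8\rho)$, then
\[
 \Pr R_W(T)\ge\frac{t\rho}{\lambda+\bar\rho}\bigl(1-\eps(\lambda)\bigr).
\]
\end{lemma}
\begin{proof}
For a finite set $S$, let $U_S$ be a sum of independent Bernoulli variables
whose means are the rates in $S$.  We first show that
\begin{equation}\label{eq:convex}
 \E\phi(u(S))\ge\E\phi(U_S)\qquad\text{for every convex }\phi.
\end{equation}
Ignore candidates of rate zero and induct on the number of batches meeting
$S$.  Take such a batch $T'$ of the latest stage.  Condition on the variables
of all other batches of that or earlier stages, which fixes
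$u(S\setminus T')$.  Let $T'_n$ consist of the first $n$ elements in a
uniformly random order of $T'$, and put
$g(n)=\E\phi(u(S\setminus T')+|S\cap T'_n|)$.

Let $b$ denote the argument of $\phi$, and let $e,e'$ indicate whether the
next two elements lie in $S$.  By symmetry, the second difference of $g$ is
\[
 \E\bigl[\phi(b+e+e')-\phi(b+e)-\phi(b+e')+\phi(b)\bigr]\ge0.
\]
So $g$ is convex.  The variables $N,B$ of the batch $T'$ satisfy
$\E[N\mid B]=B$, and Jensen's inequality gives $\E g(N)\ge\E g(B)$.  A
uniform subset of binomial size includes its candidates independently.  We
may thus replace $u(S\cap T')$ by an independent $U_{S\cap T'}$ without
increasing the expectation.  Induction, applied to the convex function
$\E\phi(\,\cdot+U_{S\cap T'})$, proves~\eqref{eq:convex}.

Now define
\[
 \varphi(v)=\max\Bigl\{0,\;\max_{\lambda/2\le w\le2\lambda}
 \Bigl(\frac2w-\frac v{w^2}\Bigr)\Bigr\}.
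\]
This function is convex and nonincreasing.  For $v>0$ it is at most
$\min\{1/v,4/\lambda\}$.  It equals $1/v$ on $[\lambda/2,2\lambda]$ and
vanishes for $v\ge4\lambda$.  Given $B$ and $v\le t$, the voter supports $T$
with probability $\min\{1,B/v\}$.  For every $v$, her probability of support
is therefore at least $B\one_{B\le\lambda/4}\,\varphi(v)$.  By independence,
\begin{equation}\label{eq:product}
 \Pr R_W(T)\ge\E[B\one_{B\le\lambda/4}]\cdot\E\varphi(u(W)+1).
\end{equation}

With $B'\sim\operatorname{Bin}(t-1,\rho)$, the first factor is
$t\rho\Pr(B'+1\le\lambda/4)$.  Since $\E2^{B'}\le e^{t\rho}\le e^{\lambda/8}$,
Markov's inequality bounds it below by $t\rho(1-2e^{-\lambda/25})$.

For the second factor, add further independent Bernoulli variables of mean at
most $\bar\rho$ to $U_W$, obtaining a sum $U$ of mean exactly $\lambda$.  Let
$\rho_i$ be the means of its terms.  Then
\[
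 \E\frac1{U+1}=\int_0^1\prod_i(1-s\rho_i)\,ds
 \ge\int_0^1(1-s\bar\rho)^{\lambda/\bar\rho}\,ds
 \ge\frac{1-e^{-\lambda}}{\lambda+\bar\rho}.
\]
Chernoff's bounds give
$\Pr(U+1\notin[\lambda/2,2\lambda])\le3e^{-\lambda/8}$.
By~\eqref{eq:convex} and monotonicity,
\[
 \E\varphi(u(W)+1)\ge\E\varphi(U+1)
 \ge\frac{1-e^{-\lambda}-3(\lambda+1)e^{-\lambda/8}}{\lambda+\bar\rho}.
\]
Substituting both estimates in~\eqref{eq:product} proves the lemma.
\end{proof}

One sparse pool already comes within a logarithmic factor of the fixed-size
bound at all sizes between $K$ and $2K$.  In particular, the range in
Theorem~\ref{thm:lower} cannot have bounded ratio.

\begin{proposition}[A single scale]\label{prop:window}
For every sufficiently large $K$ there is a profile with countably infinitely
many candidates such that $-\Gamma_k(P)\le500\ln K/(Kk)$ for all $k\ge K$.
\end{proposition}
\begin{proof}
Use one sparse pool with batches of all sizes and the common rate
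$\rho=50\ln K/K$.  For $|W|=k\ge K$, put $\lambda=k\rho\ge50\ln k$ and
$t=\lceil4\lambda\rceil$.  For large $K$ we have $t\le5\lambda\le k/8$ and
$\eps(\lambda)\le1/k$.  By Lemma~\ref{lem:sparse}, the response $T$ of size
$t$ satisfies
\[
 |T|-k\Pr R_W(T)\le t-\frac{kt}{k+1}\Bigl(1-\frac1k\Bigr)
 =\frac{2t}{k+1}\le10\rho.\qedhere
\]
\end{proof}

\section{Sharpness and an extremal profile}
To make $\eta_k$ tend to zero we need sparse pools of ever smaller rates.  A
pool of small rate cannot afford its own deviations until $k$ is large, and
in the meantime its quotas would become spare seats.  We let it spend them on
\emph{bridge} candidates shared with a larger population.  When a limited
supply of other candidates runs out, bridges lose part of their value to that
population.  The sparse pool then acts alone, and any margin becomes costly.

Fix $\nu>0$ and $0<\delta\le\delta_0=\min\{10^{-5},1/(50C_0)\}$.  Put
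$L=\lceil100\delta^{-2}\ln(1/\delta)\rceil$.  A \emph{component} has total
mass $(28+\delta)\nu$, divided as follows:
\begin{itemize}
\item sixteen \emph{blocs} of mass $\nu$ each, arranged in eight pairs, where
all voters of a bloc cast the same ballot;
\item a dense pool of mass $12\nu$;
\item a sparse pool of mass $\delta\nu$.
\end{itemize}
Its candidates are of the four kinds in Table~\ref{tab:kinds}.  Its voters
approve no candidates outside the component.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llccl@{}}
\toprule
Kind & Approving blocs & Dense rate & Sparse rate & Supply\\
\midrule
joint & both blocs of one pair & $0$ & $0$ & $L$ per pair\\
private & one bloc & $1/500$ & $0$ & batches\\
bridge & none & $2/500$ & $\delta$ & batches\\
solo & none & $0$ & $10\delta$ & batches\\
\bottomrule
\end{tabular}
\caption{Candidates of one component.}\label{tab:kinds}
\end{table}

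The joint candidates form stage $0$.  In response to each $W$ we create one
batch of solo candidates of every size.  We also create one batch for every
choice of a number of bridges and of numbers of private candidates for the
sixteen blocs.  Sparse approvals follow Section~\ref{sec:pools}.

Dense approvals follow Lemma~\ref{lem:dense} with $m=D/500$, where
\[
 D=2n_B+n_P+500
\]
and $n_B,n_P$ count the bridges and private candidates in $W$.  If $h$ is
outside the range of that lemma, the dense pool approves nothing in the
batch.  By induction on stages, no candidate exceeds its dense rate, so the
hypothesis $\E[u(W)+1]\le m$ always holds.

Given $k$, write $y=k\nu$ and $z=\delta y$.  The component holds $28y+z$
quotas.  Our choice of $L$ ensures that
\begin{equation}\label{eq:L}
 y\ge L\quad\Longrightarrow\quad
 \delta z\ge1\quad\text{and}\quad z\,\eps(\delta z)\le1.
\end{equation}
Indeed, $w=\delta z\ge100\ln(1/\delta)$ gives
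$z\eps(w)=C_0\delta^{-1}we^{-w/25}\le50C_0\delta^{-1}e^{-w/50}\le50C_0\delta$.

\begin{lemma}[Seat demand]\label{lem:demand}
There is an absolute constant $C_1$ with the following property.  Let a
profile contain the component, and let $0\le\eta\le1$.  If a
$(k,\eta)$-stable set has $n$ members in the component, then
\[
 n\ge28y+z-C_1\ln(1/\delta).
\]
If $y\ge6L$, then moreover $n\ge28y+z-268+\eta/(50\delta)$.
\end{lemma}
\begin{proof}
Let $W$ be the part of the stable set in the component.  The claims are
immediate if $y<2000$ or, using~\eqref{eq:L}, if $n>28y+2z$.  So assume
$y\ge2000$ and $n\le28y+2z$.  Then $D\le60y$.

\emph{Two elementary deviations.}
A bloc with utility $u$ supports any $u+1$ of its private candidates.  Hence
every bloc has utility at least $y-1$.  The response consisting of
$t=\lfloor D/4\rfloor$ bridges has $h=2t/D\in[1/4,1/2]$.  Stability gives
$12y\cdot2t/D\le t$, so $D\ge24y$.

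\emph{Adjusted counts.}
Count the members of $W$ by kind, pair, and bloc.  Suppose some pair has
joint count below $L$ and both its private counts are positive.  Lower these
two private counts by one, and raise its joint count and the bridge count by
one.  Repeat as long as possible.  This is only bookkeeping; $W$ is not
changed.  It preserves $n$ and $D$, and each bloc's utility remains the sum
of its joint and private counts.

From now on, $n_J,n_P,n_B,n_S$ denote the adjusted totals of the four kinds.
Put $M=n_B+10n_S$.  The sparse rates in $W$ sum to at most $\delta M$.  Every
pair has joint count between $\min\{L,y-1\}$ and $L$.  If $y\le3L/2$, then
$n_J\ge16y/3$, and
\begin{equation}\label{eq:bridges}
 n_B=(D-500)-(n_B+n_P)
 \ge24y-500-\Bigl(28y+2z-\frac{16y}3\Bigr)\ge y.
\end{equation}
If $y>3L/2$, then every private count is at least $y-1-L\ge y/4$.

\emph{Eight pair deviations.}
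Let $t=\lfloor n_B/8\rfloor$; when $y>3L/2$ we also allow $t=0$.  For pair
$i$, take as many of its joint candidates as its joint count.  Add the batch
responding to $W$ that has $t$ bridges and, for each bloc of the pair, one
private candidate more than its count.  Both blocs support the resulting
deviation $T_i$.

Let $n_{P,i}$ be the pair's total private count.  The dense parameter of the
batch is $h_i=(2t+n_{P,i}+2)/D$.  The numerator is at least $y/4$ in both
ranges of $y$, so $h_i\ge1/240$.  Also $\sum_ih_i\le1$, so
Lemma~\ref{lem:dense} applies to all eight batches.  Let $p_i$ be the
fraction of the sparse pool that supports $T_i$.  Summing~\eqref{eq:stable}
gives
\begin{equation}\label{eq:eight}
 n_J+n_P+16+8t\ge16y+12y\,\frac{16t+n_P+16}D+z\sum_ip_i.
\end{equation}

Take $t=\lfloor n_B/8\rfloor$.  The fraction in~\eqref{eq:eight} is at least
$1-500/D$, and $D\ge24y$.  Therefore
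\begin{equation}\label{eq:main}
 n-n_S\ge28y-266+z\sum_ip_i.
\end{equation}
Suppose in addition that
\begin{equation}\label{eq:cond}
 \lfloor n_B/8\rfloor\ge4\delta M>0
 \qquad\text{and}\qquad M+10\ge10(z-1).
\end{equation}
Lemma~\ref{lem:sparse} applies with $\lambda=\delta M$, $\rho=\delta$, and
$\bar\rho=10\delta$.  It gives
\[
 z\sum_ip_i\ge z\,\frac{n_B-8}{M+10}-z\eps(\delta M)
 =z-z\,\frac{10n_S+18}{M+10}-z\eps(\delta M)
 \ge z-n_S-4-z\eps(\delta M).
\]
The last step uses $z\le(M+10)/10+1$ and $M\ge10n_S$.
So~\eqref{eq:cond} implies
\begin{equation}\label{eq:absorb}
 n\ge28y+z-270-z\eps(\delta M).
\end{equation}

\emph{The range $y\le3L/2$.}
By~\eqref{eq:bridges}, $y\le n_B\le M\le10n\le290y$.  Since
$\delta\le10^{-5}$, condition~\eqref{eq:cond} holds.  Also $\delta M\ge z$,
so $z\eps(\delta M)\le C_0ze^{-z/25}\le25C_0$.  Now~\eqref{eq:absorb} proves
the claim in this range.

\emph{The solo deviation.}
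Assume from now on that $y>3L/2$.  Put $M'=\max\{M,z\}$, and let $T$ be the
response with $t'=\lceil4\delta M'\rceil$ solo candidates.  By~\eqref{eq:L},
$t'\le5\delta M'\le M'/80$.  Apply Lemma~\ref{lem:sparse} with
$\lambda=\delta M'$ and $\rho=\bar\rho=10\delta$.  Together with~\eqref{eq:L}
and stability, it gives
\[
 \frac{10t'(z-1)}{M'+10}\le t'-\eta,
 \qquad\text{hence}\qquad
 \frac{M'+10}{10}\ge z-1+\frac\eta{50\delta}.
\]
As $z\ge1/\delta$, this forces $M'>z$, and so $M'=M$.  Thus the second part
of~\eqref{eq:cond} holds, and
\begin{equation}\label{eq:solo}
 n_S+\frac{n_B}{10}\ge z-2+\frac\eta{50\delta}.
\end{equation}

\emph{The range $3L/2<y<6L$.}
If the first part of~\eqref{eq:cond} holds, then~\eqref{eq:absorb}
and~\eqref{eq:L} give $n\ge28y+z-271$.  Otherwise
$n_B<32\delta(n_B+10n_S)+8$.  By~\eqref{eq:main} we have $n_S\le2z+266$, so
$n_B=O(\delta z)$.  In this range $\delta z=\delta^2y=O(\ln(1/\delta))$.
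Adding~\eqref{eq:main} and~\eqref{eq:solo} gives $n\ge28y+z-268-n_B/10$,
which proves the claim.

\emph{The range $y\ge6L$.}
By~\eqref{eq:main}, $D\ge28y-n_J\ge28y-8L\ge80y/3$.  Hence $24y/D\le9/10$.
Taking $t=0$ in~\eqref{eq:eight} and writing $n_P=D-2n_B-500$ on its right
side gives
\[
 n_J+n_P+16\ge28y-12y\,\frac{2n_B+500}D\ge28y-\frac9{10}n_B-250.
\]
Adding~\eqref{eq:solo} yields $n\ge28y+z-268+\eta/(50\delta)$, which implies
both claims.
\end{proof}

\begin{theorem}[A profile fragile at every large size]\label{thm:upper}
There is a profile $P^*$, with countably infinitely many candidates and
infinitely many distinct ballots, such that for all sufficiently large $k$,
\[
 \boxed{-\Gamma_k(P^*)\le4^{\sqrt{\log_2k}}\;k^{-3/2}.}
\]
\end{theorem}
\begin{proof}
Choose $j_0$ with $2^{-j_0}\le\delta_0$.  Take disjoint components indexed by
$j\ge j_0$, with $\delta_j=2^{-j}$ and $\nu_j=c\,2^{-\sqrt j}$.  The constant
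$c$ makes the total mass one.

For large $k$, put $\ell=\log_2k$, $J=\lceil4\ell^2\rceil$, and
$i=\lfloor\ell/2-\sqrt\ell\rfloor$.  The components beyond $J$ hold
$O(k\sqrt J\,2^{-\sqrt J})=o(1)$ quotas in total.  Component $i$ has
\[
 y\ge ck\,2^{-\sqrt\ell},\qquad
 L=O(i4^i)=O\bigl(\ell k\,2^{-2\sqrt\ell}\bigr),
\]
so it satisfies $y\ge6L$.

Suppose that a $(k,\eta)$-stable set with $\eta\ge0$ has at most $k$ members.
Sum Lemma~\ref{lem:demand} over $j_0\le j\le J$, using its second claim for
$j=i$.  We obtain
\[
 k\ge k-O(J^2)+\frac{\eta\,2^i}{50}.
\]
Hence $\eta_k=O(\ell^4\,2^{\sqrt\ell}k^{-1/2})$, which is at most
$4^{\sqrt\ell}k^{-1/2}$ for large $k$.
\end{proof}

\begin{corollary}[Sharp decay exponent]\label{cor:exponent}
For a profile with countably infinitely many candidates, let $e(P)$ be the
supremum of all $a$ with $-\Gamma_k(P)=O(k^{-a})$.  Every chain profile has
$e(P)=1$, whereas over all such profiles
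\[
 \boxed{\max_Pe(P)=\frac32.}
\]
\end{corollary}
\begin{proof}
For chains, combine $\eta_k\le1$ with Theorem~\ref{thm:chain}.  In general,
Theorem~\ref{thm:lower} gives $e(P)\le3/2$, and Theorem~\ref{thm:upper} gives
$e(P^*)\ge3/2$.
\end{proof}

\section{Harmonic entropy and related work}
Aziz et al.\ introduced the core for approval committees~\cite{aziz2017}.
Berker et al.\ defined the sizewise least core and supplied the
equal-singleton profile~\cite{berker2026}.  Becker, Greger, and Peters proved
core nonemptiness at the Hare and Droop quotas by maximizing harmonic
entropy~\cite{bgp2026}.  The bound $\eta_k\ge1/(k+1)$ for finite profiles
follows from their theorem and is not a contribution of this paper.  Our
score $F$ is their objective with the anchor discount inserted.  The discount
resembles the shifted Thiele weights that correspond to divisor
methods~\cite{brill2018}.  Their existence theorem concerns one committee
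size at a time, whereas the uncovered masses in~\eqref{eq:cover} link
different sizes.

Fang proved $\eta_k\ge1/\min\{q,k+1\}$ for finite chain profiles with $q\ge1$
active components, and showed this to be sharp for each
$k$~\cite{fang2026}.  The prefix committees in Theorem~\ref{thm:chain}, and
the method of adding seat demands over disjoint components, come from that
paper.  The first candidates of the $q$ active lists meet almost every
nonempty ballot.  Corollary~\ref{cor:hit} can therefore be read as an
extension of Fang's bound to arbitrary profiles, with $2q+1$ in place of $q$.

Averaging over the house size for fixed votes is established in
apportionment; Janson uses it to compute the bias of election
methods~\cite{janson2014}.  The integral in Theorem~\ref{thm:chain} is of
that kind.  Becker and Frank optimize a multiplicative quota for justified
representation and its variants, separately for each profile and
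size~\cite{beckerfrank2025}.  The sampling step in Lemma~\ref{lem:dense} is
Madow's systematic sampling~\cite{madow1949}, and~\eqref{eq:convex} is a
comparison in the usual convex order~\cite{shaked2007}.

\section{Limitations and the finite case}
The profiles of Proposition~\ref{prop:window} and Theorem~\ref{thm:upper}
answer each committee with candidates from a later stage.  Stopping after
finitely many candidates leaves some committees unanswered, so these proofs
do not produce finite examples.  Theorem~\ref{thm:lower} constrains finite
profiles as well, but it remains open whether they obey a stronger recurrence
bound.

In the infinite model, a factor of order $4^{\sqrt{\log_2k}}$ separates
Theorems~\ref{thm:lower} and~\ref{thm:upper}.  We determine the exponent, but
not the exact order or the best constant.  The proof of the covering
inequality is existential, and we make no algorithmic claim.

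\section{Conclusion}
No fixed electorate attains the quadratic worst-case margin at all large
committee sizes.  Fragility at one size yields a cover of the ballots, and
covers force stability at later sizes.  With countably many candidates, this
effect guarantees margins of order $k^{-3/2}$ infinitely often, and
responsive pools show that the exponent cannot be improved.
Candidate-disjoint chains are far more stable: their margin reaches half a
quota infinitely often.

\appendix
\section{Proof dependencies}
Theorem~\ref{thm:chain} is independent of the other results.
Lemmas~\ref{lem:add}--\ref{lem:delete} prove Theorem~\ref{thm:cover}, which
gives Corollary~\ref{cor:hit} and Theorem~\ref{thm:lower}.
Lemma~\ref{lem:sparse} gives Proposition~\ref{prop:window}.  Together with
Lemma~\ref{lem:dense}, it gives Lemma~\ref{lem:demand} and then
Theorem~\ref{thm:upper}.  No theorem from the voting literature is assumed in
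the proofs.

\begin{thebibliography}{9}
\footnotesize
\setlength{\itemsep}{0pt}
\bibitem{bgp2026}
P.~Becker, M.~Greger, and D.~Peters,
\emph{Existence of the Core in Approval-Based Committee Elections},
arXiv:2609.11912, 2026.
\bibitem{berker2026}
R.~E.~Berker, E.~Tewolde, V.~Conitzer, M.~Guo, M.~Heule, and L.~Xia,
\emph{On the Edge of Core (Non-)Emptiness: An Automated Reasoning Approach
to Approval-Based Multi-Winner Voting}, AAAI 40(20), 16673--16681, 2026;
arXiv:2512.16895.
\bibitem{fang2026}
J.~Fang,
\emph{Exact Sizewise Least Cores for Candidate-Disjoint Approval Chains},
arXiv:2610.06871, 2026.
\bibitem{aziz2017}
H.~Aziz, M.~Brill, V.~Conitzer, E.~Elkind, R.~Freeman, and T.~Walsh,
\emph{Justified Representation in Approval-Based Committee Voting},
Social Choice and Welfare 48(2), 461--485, 2017.
\bibitem{brill2018}
M.~Brill, J.-F.~Laslier, and P.~Skowron,
\emph{Multiwinner Approval Rules as Apportionment Methods},
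Journal of Theoretical Politics 30(3), 358--382, 2018.
\bibitem{janson2014}
S.~Janson, \emph{Asymptotic Bias of Some Election Methods},
Annals of Operations Research 215, 89--136, 2014.
\bibitem{beckerfrank2025}
P.~Becker and F.~Frank,
\emph{On Minimal Achievable Quotas in Multiwinner Voting},
arXiv:2510.19620, 2025.
\bibitem{madow1949}
W.~G.~Madow, \emph{On the Theory of Systematic Sampling, II},
Annals of Mathematical Statistics 20(3), 333--354, 1949.
\bibitem{shaked2007}
M.~Shaked and J.~G.~Shanthikumar, \emph{Stochastic Orders}, Springer, 2007.
\end{thebibliography}
\end{document}
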